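# How Many Assignments Does a Randomization Test Need Under Interference?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under interference, a null hypothesis usually determines only some of the missing outcomes. General-purpose methods, such as the biclique test of Puelz, Basse, Feller and Toulis, test such hypotheses from a list of $M$ assignments drawn from the design. We determine how much power this costs. We study a contrast between two exposures on $N$ units, under bounded-degree dependence, positivity conditions, and a local additive effect with Gaussian noise. Each unit falls outside the contrast with probability bounded away from zero. For a sharp null, the loss from sampling is polynomially small in $M$. Here, every test that is valid for all designs loses power of order at least $1/\log M$ when $M\to\infty$ with $M\le N$. We construct a finite-sample valid, though computationally inefficient, test that attains this order when $M$ also exceeds every power of $\log N$. The loss becomes polynomially small once $M\ge N^{1+\delta}$. Biclique tests lose a constant whenever $\log M=o(N)$. We find their exact limiting power envelope in this range, and show that it is attained by cutting the list into consecutive blocks of a fixed size, with no search for bicliques.

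## 1. Introduction

Randomization tests are rarely computed by enumerating the design. The analyst draws a few thousand assignments and compares the observed assignment with them. For a sharp null hypothesis this preserves validity and costs little power (Dwass, 1957; Hope, 1968; Jöckel, 1986). In the Gaussian shift limit, the loss from using $M$ assignments is $O(1/M)$.

Hypotheses about spillovers are usually not sharp. One remedy is to condition on units and assignments for which they become sharp (Aronow, 2012; Athey et al., 2018; Basse et al., 2019). Puelz et al. (2022) automate this step. Their *null exposure graph* joins a unit to an assignment when the unit's exposure is one of those named in the hypothesis, and their test conditions on a biclique of this graph. In practice the graph is built from a list of assignments: 5,000 in their clustered simulations, and about 10,000 in their analysis of 37,055 street segments in Medellín. In a stylized model, their Theorem 3 shows that a biclique with $m$ assignments loses power $O(m^{-1/2+\delta})$ relative to an ideal test on its own focal units.

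That comparison leaves out the units discarded in forming the biclique. In this paper we ask how close one can come to the ideal test on *all* units, either with a better biclique algorithm or with any other use of the list. Under the assumptions of Section 2, the smallest possible loss of power as $N,M\to\infty$ is as follows.

| Tests | Length of the list | Smallest loss |
|---|---|---|
| All valid sampled tests | $(\log N)^{\omega(1)}\le M\le N$ | $\Theta(1/\log M)$ |
| All valid sampled tests | $M\ge N$ | $O(\sqrt{N/M}+N^{-1/4})$ |
| Sampled biclique tests | $\log M=o(N)$ | an explicit positive constant, up to $o(1)$ |

The first row is our main result. No method that is valid for arbitrary designs has a polynomial Monte Carlo rate while the list is shorter than the population. For independent units and a null exposure graph of density $p$, the loss is $\log(1/p)/\log M$, up to factors that depend only on the level and the effect size.

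Section 2 gives the setup. Section 3 treats general tests and Section 4 treats biclique tests. Section 5 applies the results to clustered interference. All proofs are in the Appendix.

## 2. Problem setup and tests based on sampled assignments

### 2.1. Setup and notation

The assignment $Z$ is drawn from a design $P$ with finite support $\mathcal Z$. Unit $i\in[N]$ has exposure $f_i(z)$ and potential outcome $Y_i(z)$. For two exposures $\mathsf a,\mathsf b$, let
$$S(z)=\{i: f_i(z)\in\{\mathsf a,\mathsf b\}\}$$
be the neighborhood of $z$ in the null exposure graph. We test the contrast hypothesis
$$H_0:\quad Y_i(z)=Y_i(z')\ \text{ whenever } i\in S(z)\cap S(z').$$
Put $p_i=P(i\in S(Z))$, $\pi_i=P(f_i(Z)=\mathsf b\mid i\in S(Z))$ and $I=\sum_ip_i\pi_i(1-\pi_i)$. We let $N\to\infty$ and assume the following, for fixed constants $D$, $c_0>0$ and $0<p_-\le p_+<1$.

* **(A1)** There is a graph on the units, of maximum degree less than $D$, such that the exposures of any two disjoint sets with no edge between them are independent.
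* **(A2)** $p_i\le p_+$ for every $i$, and $P(A\subseteq S(Z))\ge p_-^{|A|}$ for every set $A$ of units.
* **(A3)** $I\ge c_0N$.

**Example 1 (Clustered interference).** Each cluster has $d\ge2$ units and is treated by an independent fair coin. One random unit is treated in each treated cluster. Exposure $\mathsf a$ means being in a control cluster, and $\mathsf b$ means being untreated in a treated cluster. The assumptions hold with $D=d$, $p_i=p_+=1-1/(2d)$ and $p_-=p_+^2$.

**Example 2 (Spatial interference).** Sites of a square grid are treated independently with a fixed probability in $(0,1)$. Exposure $\mathsf a$ means that no site within a fixed outer radius is treated. Exposure $\mathsf b$ means being untreated with a treated site within a fixed inner radius, which is at least one. The assumptions again hold.

**Example 3 (Independent units).** The exposures are i.i.d., with $p_i=p\in(0,1)$ and $\pi_i=\pi\in(0,1)$. This arises when each measured unit has its own unmeasured peer. Here $D=1$ and $p_-=p_+=p$.

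Define the score vector $v(z)$ and its covariance matrix by
$$v_i(z)=I^{-1/2}\,\mathbf 1\{i\in S(z)\}\big(\mathbf 1\{f_i(z)=\mathsf b\}-\pi_i\big),\qquad \Gamma=\operatorname{Cov}v(Z).$$
Then $\mathbb E\,v(Z)=0$ and $\operatorname{tr}\Gamma=1$. Our bounds use
$$\rho_m=\sum_i\Gamma_{ii}\,p_i^{m-1},\qquad \rho=\rho_2\in[p_-,p_+],\qquad \Lambda=\sum_{i,i'}|\Gamma_{ii'}|\in[1,D].$$
The number $\rho$ is the density of the null exposure graph, with units weighted by their information.

### 2.2. A model for power

Validity will require no model for the outcomes. For power, fix $\alpha\in(0,1/2)$ and $h>0$, and suppose that
$$Y_i(z)=\mu_i(z)+\varepsilon_i,\qquad \varepsilon_i\ \text{i.i.d. } N(0,1).$$
Here $\mu_i(z)=0$ under exposure $\mathsf a$, $\mu_i(z)=\tau:=h/\sqrt I$ under exposure $\mathsf b$, and $\mu_i(z)$ is arbitrary otherwise. For $i\in S(Z^{\rm obs})$, put
$$X_i=Y_i^{\rm obs}-\tau\pi_i.$$
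Under the alternative, $X_i=hv_i(Z^{\rm obs})+\varepsilon_i$. Under $H_0$, the $X_i$ are coordinates of an arbitrary fixed vector.

Let $q=\Phi^{-1}(1-\alpha)$. Our benchmark is
$$\beta^*=\Phi(h-q).$$
No level-$\alpha$ test under $P$ has power above $\beta^*+O(N^{-1/2})$ (Appendix B). Theorem 3 shows that $\beta^*$ can be approached.

### 2.3. Sampled tests

**Definition 1.** A *sampled test* observes $(Z^{\rm obs},Y^{\rm obs})$ and $M-1$ further independent draws from the design. It is *valid* if its rejection probability is at most $\alpha$ for every design on $\mathcal Z$ and all potential outcomes satisfying $H_0$. We write $\beta_{N,M}$ for the supremum of the power of valid sampled tests when the design is $P$.

A test may be tuned to $P$ and $h$, but its validity may not depend on them.

It is convenient to insert $Z^{\rm obs}$ at a uniformly random position $j$ among the draws, which gives a list $z_1,\dots,z_M$. Given the list, $j$ is uniform. Let $\phi_j$ be the rejection probability when position $j$ is the observed one. A test is therefore valid if
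$$\frac1M\sum_{j=1}^M\phi_j\le\alpha\quad\text{for every list and all outcomes satisfying }H_0.\tag{1}$$
Any method that is valid for arbitrary designs satisfies (1) when applied to the uniform distribution on the list. Condition (1) also describes *all* valid tests when the experimenter draws the list in advance and randomizes within it. Our lower bound holds for the full class in Definition 1, and our constructions satisfy (1).

## 3. Power of sampled tests

### 3.1. A lower bound for every test

**Theorem 1.** *Assume (A1)–(A3). If $M\to\infty$ and $M\le N$, then*
$$\beta^*-\beta_{N,M}\ \ge\ (1-o(1))\;h\,\Phi'(h-q)\;\frac{\max\{1-\rho,\ \tfrac1{64}\log(1/\rho)\}}{\log M}.$$

The proof tilts the design so that the null density of the score statistic acquires a ripple of frequency $\Omega$ and amplitude of order $1/\Omega$. The ripple moves mass of order $\Omega^{-2}$ into the rejection region. For a sampled assignment, the analyst can impute only a fraction $\rho$ of the variance of the statistic. The remainder acts as Gaussian noise, which hides the ripple once $\Omega^2$ is a suitable multiple of $\log M$. A valid test has to allow for a ripple that it cannot detect.

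### 3.2. A test that attains the rate

Our construction rests on a covering property. One assignment reveals only the outcomes in $S(z)$, but a modest number of assignments together reveal nearly every set of $k\asymp\log M$ units. Each assignment can therefore check its share of the first $k$ moments of the statistic over the list. If few assignments pass their checks, then few reject. If many pass, then the moments are nearly Gaussian, and this limits the number of rejections.

Let $k$ be the largest even integer not exceeding $\log M/(20\log(\Lambda/p_-))$, and put $r=\lceil M^{1/19}\rceil$ and $b=M^{1/5}$. Call the list *covering* if the following holds. For any $r$ positions there is a set $H$ of at most $Dkr$ units such that every set of at most $k$ units outside $H$ lies in $S(z_j)$ for one of these positions $j$.

For a tuple $\mathbf i=(i_1,\dots,i_n)$ and $y\in\mathbb R^N$, write $y_{\mathbf i}=y_{i_1}\cdots y_{i_n}$. Define the Wick products of $v$, and their sums over a set $\mathcal A\subseteq[N]^n$, by
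$$W_{\mathbf i}(z)=\partial_{t_{i_1}}\!\cdots\partial_{t_{i_n}}\frac{e^{\langle t,v(z)\rangle}}{\mathbb E_P\, e^{\langle t,v(Z)\rangle}}\bigg|_{t=0},\qquad G_{\mathcal A}(z)=\frac1{\sqrt{n!}}\sum_{\mathbf i\in\mathcal A}y_{\mathbf i}W_{\mathbf i}(z).$$
Finally, put
$$\mathcal A_n(j,J,H)=(S(z_j)\setminus H)^n\setminus\bigcup_{l\in J}S(z_l)^n .$$

**Procedure 1.** Let $j$ be the observed position. For $i\in S(z_j)$, let $y_i$ be $X_i$ clipped to $[-\log N,\log N]$.

1. If the list is not covering, do not reject.
2. For every $1\le n\le k$, every $J\subseteq[M]\setminus\{j\}$ with $|J|<r$, and every $H$ with $|H|\le Dkr$, set $\mathcal A=\mathcal A_n(j,J,H)$ and check that
$$\frac1M\sum_l\mathbf 1\{|G_{\mathcal A}(z_l)|>b\}\le\frac{3r}{b^2},\qquad \Big|\frac1M\sum_lG_{\mathcal A}(z_l)\mathbf 1\{|G_{\mathcal A}(z_l)|\le b\}\Big|\le\frac{3r}b.\tag{2}$$
When $n=2$, also check that
$$\Big|\sum_{(i,i')\in\mathcal A}\Gamma_{ii'}\big(y_iy_{i'}-\mathbf 1\{i=i'\}\big)\Big|\le N^{-1/4}.\tag{3}$$
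3. If any check fails, do not reject. Otherwise reject with probability $g\big(\sum_{i\in S(z_j)}y_iv_i(z_j)\big)$, where $g$ is the smoothed threshold function of Lemma 2.

**Theorem 2.** *Assume (A1)–(A3), $M\le N$ and $\log M/\log\log N\to\infty$. For all large $N$, Procedure 1 satisfies (1) and has power at least*
$$\beta^*-C\,\frac{\log(\Lambda/p_-)}{\log M},$$
*where $C$ depends only on $\alpha$ and $h$.*

Together, Theorems 1 and 2 give $\beta^*-\beta_{N,M}=\Theta(1/\log M)$ in this range. In Example 3 we have $\Lambda=1$ and $\rho=p_-=p$, so the bounds also agree in their dependence on $p$.

Procedure 1 refers to $P$, but the rate does not require knowledge of $P$. The most powerful test satisfying (1) depends only on the list and the alternative, and it does at least as well.

### 3.3. Lists longer than the population

**Theorem 3.** *Assume (A1)–(A3) and $M\ge N$. Some test satisfying (1) has power at least $\beta^*-O(\sqrt{N/M}+N^{-1/4})$.*

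The range $M\le N$ in Theorem 1 is thus optimal up to logarithmic factors. The loss is of order $1/\log N$ at $M=N$, and it is $o(1/\log N)$ at $M=N\log^3N$.

## 4. Power of sampled biclique tests

### 4.1. The power envelope

A *sampled biclique test* uses the list and the observed position $j$, but no outcomes, to select a pair $(U,J)$ with $j\in J\subseteq[M]$ and $U\subseteq\bigcap_{l\in J}S(z_l)$. It then applies a test that uses only the outcomes in $U$ and has level $\alpha$ given the list and $(U,J)$. The selection may be random, the bicliques may overlap, and computation is unrestricted. Let $\beta^{\rm bic}_{N,M}$ be the supremum of the power of such tests.

For independent standard normals $\xi_1,\dots,\xi_m$, let $R=\#\{l\ge2:\xi_l>\xi_1+s\}$, and put
$$\Psi_m(s)=\mathbb E\min\{1,(\alpha m-R)_+\}.$$
This is the power of the randomized $m$-point Monte Carlo test against a shift $s\ge0$. By its definition and the Neyman–Pearson lemma,
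$$\Psi_m(s)\le\min\{\alpha m,\ \Phi(s-q)\}.\tag{4}$$

**Theorem 4.** *Assume (A1)–(A3), $M\to\infty$ and $\log M=o(N)$. Then*
$$\beta^{\rm bic}_{N,M}=\max_{m\ge1}\Psi_m\big(h\sqrt{\rho_m}\big)+o(1).$$
*The maximizing $m$ is bounded. The envelope is attained by cutting the list into consecutive blocks of that size.*

By (4), the envelope is at most $\Phi(h\sqrt{p_+}-q)<\beta^*$. It does not depend on $M$, and a search for large bicliques cannot raise it.

The exponential scale cannot be improved in general. In Example 3, group the list by the value of $S(z)$. If $M/2^N\to\infty$, the size of the observed group diverges in probability. Given $S(Z)$ the scores are still independent and centered, so the rank test within this group has limiting power $\beta^*$.

### 4.2. Comparison to related work

The closest results concern a single set of assignments on which the null is sharp. Krieger et al. (2020) study how power depends on the number of assignments and on their correlation. Yanagi and Sei (2022) extend this analysis, obtain the nonrandomized version of $\Psi_m$, and use it to select bicliques. Guo et al. (2026) relate the power of a different permutation test to the largest biclique of a random graph. Theorem 4 bounds all selection rules and all statistics at once.

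Zhong (2025) avoids bicliques by comparing assignments in pairs. Theorem 1 applies to valid versions of such tests when they are run on the list. The lower bounds of Gao et al. (2026) and Kandiros et al. (2026) concern specification testing and estimation, and do not address the number of sampled assignments.

Our proofs borrow several ideas. Oscillating perturbations are standard in deconvolution (Carroll and Hall, 1988; Fan, 1991), and hiding a moment-matched perturbation in a random direction follows Diakonikolas et al. (2017). Controlling a threshold by a polynomial majorant is the method of Diakonikolas, Gopalan et al. (2010). Lemma 2 uses the band-limited smoothing of Kane et al. (2010). For Wick products, see Avram and Taqqu (1987).

## 5. Application to clustered interference

Suppose that $p_i=p$ for all $i$ and that the target power is $\beta>\alpha$. The benchmark needs $h^2=(q+\Phi^{-1}(\beta))^2$. By Theorem 4 and (4), a sampled biclique test needs
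$$m\ge\beta/\alpha\qquad\text{and}\qquad h^2p^{m-1}\ge(q+\Phi^{-1}(\beta))^2 .$$
Since $h^2=\tau^2I$, the required population is asymptotically larger by a factor of at least $p^{1-\lceil\beta/\alpha\rceil}$. For $\alpha=0.05$ and $\beta=0.8$ this is $p^{-15}$, which equals 32,768 at density $1/2$.

In Example 1 with clusters of size four, $p=7/8$ and the factor is about 7.4. For comparison, the test of Basse et al. (2019) keeps one untreated unit per cluster and uses the structure of the design. Its information per cluster is $1/4$, against $(d-1)/(4p)$ for the benchmark, so its factor is $24/7\approx3.4$.

Puelz et al. (2022) observe that their automated test underperforms at this cluster size, in simulations that treat a fixed number of clusters. For the coin-flip version of their design, Theorem 4 shows that no decomposition algorithm closes the gap in large populations, as long as the list is subexponential.

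## 6. Concluding remarks

Under our assumptions, a list of independent draws is a much weaker substitute for the design than it is under a sharp null. To avoid the logarithmic loss, a test must use more assignments than units, or base its validity on further knowledge of the design.

Our power statements are asymptotic and concern Gaussian local alternatives. We have not determined the sharp constant in the $1/\log M$ rate. Procedure 1 uses superpolynomially many checks, and we do not know whether an efficient test attains its rate.

## Appendix A. Preliminaries

Below, $K$ and the constants in $O(\cdot)$ may depend on $\alpha$, $h$ and the constants in (A1)–(A3). We write $T_y(z)=\sum_iy_iv_i(z)$, and $\xi$ denotes a standard normal variable. Note that $|v_i|\le I^{-1/2}$. Each row of $\Gamma$ has at most $D$ nonzero entries, each at most $1/I$ in absolute value.

**Lemma 1.**

(a) *If $V_i$ is a function of the exposures of unit $i$ under independent draws from $P$, and $|V_i|\le B$, then*
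$$\Pr\Big(\Big|\sum_i(V_i-\mathbb EV_i)\Big|\ge t\Big)\le2e^{-t^2/(2DNB^2)}.$$

(b) *If the pairs $(y_i,\tilde y_i)\in[-B,B]^2$ are independent and $|\Gamma'_{ii'}|\le|\Gamma_{ii'}|$ for all $i,i'$, then*
$$\Pr\big(|y^\top\Gamma'\tilde y-\mathbb E\,y^\top\Gamma'\tilde y|\ge t\big)\le2e^{-Nt^2/(KB^4)}.$$

(c) *For real $y$, the cumulants of $T_y(Z)$ satisfy $|\kappa_m|/m!\le N(K\|y\|_\infty/\sqrt N)^m$. For complex $\zeta$ with $\|\zeta\|_\infty=o(\sqrt N)$,*
$$\mathbb E\,e^{\mathrm iT_\zeta(Z)}=\exp\big\{-\tfrac12\zeta^\top\Gamma\zeta+O(\|\zeta\|_\infty^3/\sqrt N)\big\}.$$

*Proof.* Part (a) is Theorem 2.1 of Janson (2004), since the dependency graph has chromatic number at most $D$. Part (b) is the bounded differences inequality, since changing one pair changes the form by at most $4DB^2/I$.

For (c) we use a bound of Féray et al. (2016, Chapter 9). A sum of $N$ variables bounded by $A$, with a dependency graph of maximum degree less than $D$, has
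$$|\kappa_m|\le2^{m-1}m^{m-2}ND^{m-1}A^m.$$
This gives the first claim. The cumulant $\kappa_m$ is a homogeneous polynomial in $y$. Polarizing, and splitting into real and imaginary parts, extends the bound to complex arguments at the cost of a factor $(2e)^m$. The cumulant series therefore converges on a polydisc of radius $\sqrt N/K$. By analytic continuation, its exponential is the moment generating function there. Summing the terms with $m\ge3$ gives the second claim. ∎

Part (a) implies
$$\mathbb E\big|\|v(Z)\|-1\big|\le\mathbb E\big|\|v(Z)\|^2-1\big|=O(N^{-1/2}).\tag{5}$$

## Appendix B. Proof of Theorem 1

In this appendix, $k$ and $\Omega$ are chosen in one of two ways.

* **Case I.** Fix $\delta\in(0,1]$, and take $k=0$ and $\Omega^2=(1+\delta)\log M/(1-\rho)$.
* **Case II.** If $\rho\le1/16$, take $\delta=1$, $k=\lceil4\log M/\log(1/\rho)\rceil$ and $\Omega^2=16k$.

In both cases $\Omega^2\asymp\log M$. We show that every valid sampled test has power at most
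$$\beta^*-(1+o(1))\,h\,\Phi'(h-q)/\Omega^2.\tag{6}$$
This proves the theorem, because $\delta$ is arbitrary in Case I and $\log(1/\rho)/64\le1-\rho$ when $\rho>1/16$.

**Step 1: The ripple.** Put
$$L(t)=e^{ht-h^2/2},\qquad\lambda=L(q),\qquad\theta=1-e^{-h/\Omega},\qquad\gamma_0(t)=\theta\sin(\Omega(t-q)).$$
By concavity of $1-e^{-hs}$,
$$|\gamma_0(t)|\le\theta\min\{1,\Omega|t-q|\}\le1-e^{-h|t-q|}\le|L(t)/\lambda-1|.$$
So $L-\lambda-\lambda\gamma_0$ is nonnegative to the right of $q$ and nonpositive to the left. Integrating by parts, and using $\lambda\Phi'(q)=\Phi'(h-q)$, we obtain
$$\begin{aligned}\lambda\alpha+\mathbb E\big(L(\xi)-\lambda-\lambda\gamma_0(\xi)\big)_+&=\beta^*-\lambda\theta\int_0^\infty\sin(\Omega s)\,\Phi'(q+s)\,ds\\&=\beta^*-(1+o(1))\,h\,\Phi'(h-q)/\Omega^2.\end{aligned}\tag{7}$$

Next we remove the low moments of the ripple. Let $\omega_s=s\Omega/(2k)$ for $s=1,\dots,k$. Let $\ell_s$ be the value at $\Omega$ of the $s$th Lagrange basis polynomial for these nodes. Define
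$$\mathcal LF=F(\Omega)-\sum_{s=1}^k\ell_sF(\omega_s),\qquad \psi(t)=e^{-\Omega^2/2}\,\mathcal L\big[\omega\mapsto e^{\omega^2/2+\mathrm i\omega t}\big],$$
and let $\gamma=\theta\operatorname{Im}(e^{-\mathrm i\Omega q}\psi)$. In Case I, $\gamma=\gamma_0$. In Case II,
$$\sum_s|\ell_s|\le\sum_s\frac{(2k)^{k-1}}{(s-1)!\,(k-s)!}\le(4e)^k,$$
so $\|\gamma-\gamma_0\|_\infty\le\theta(4e)^ke^{-3\Omega^2/8}\le\theta e^{-3k}$. In both cases,
$$\|\gamma\|_\infty\le2h/\Omega,\qquad\|\gamma'\|_\infty\le2h,\qquad\|\gamma-\gamma_0\|_\infty=o(1/\log M).\tag{8}$$

**Step 2: A family of null experiments.** For $x\in\mathbb R^N$, let $y$ be $x$ with its coordinates clipped to $[-B,B]$, where $B=(\log M)^{1/10}$. Put
$$g_x(z)=\gamma(T_y(z)),\qquad\bar g_x=\mathbb E_P\,g_x(Z),\qquad Q_x(z)=P(z)\{1+g_x(z)-\bar g_x\}.$$
By (8), $Q_x$ is a design for large $M$. Define outcomes by $Y_i(z)=\tau\pi_i+x_i$ for $i\in S(z)$, and $Y_i(z)=\mu_i(z)+\varepsilon_i$ otherwise. They satisfy $H_0$ for every $x$ and $\varepsilon$.

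Draw $x$ and $\varepsilon$ as independent standard Gaussian vectors. In experiment $\mathcal E_0$, all $M$ assignments are drawn from $Q_x$, so a valid test rejects with probability at most $\alpha$. In experiment $\mathcal E_1$, the observed assignment is drawn from $Q_x$ and the others from $P$.

**Step 3: The two experiments are close.** The pair $(Z^{\rm obs},Y^{\rm obs})$ has the same law in both. Let $x,\tilde x$ be independent draws from the posterior given this pair. The $\chi^2$ divergence of the data in $\mathcal E_0$ from the data in $\mathcal E_1$ is
$$\chi^2=\mathbb E(1+\Delta)^{M-1}-1,\qquad\Delta=\operatorname{Cov}_P(g_x,g_{\tilde x}).$$
Let $\mathbb E'$ refer to the law in which $Z^{\rm obs}\sim P$, and $x,\tilde x$ are standard Gaussian vectors that agree on $S(Z^{\rm obs})$ and are independent elsewhere. By (8), the law of $(Z^{\rm obs},x,\tilde x)$ has density $1+o(1)$ with respect to this law, uniformly. Hence
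$$\chi^2\le2\,\mathbb E'\big(e^{M|\Delta|}-1\big).\tag{9}$$

Let $\eta=(\log M)^{-1/10}$. Let $\mathcal G$ be the event that $y^\top\Gamma y$, $\tilde y^\top\Gamma\tilde y$ and $y^\top\Gamma\tilde y$ are within $\eta$ of $1$, $1$ and $\rho$, respectively. Under $\mathbb E'$ and given $Z^{\rm obs}$, their means are $\sigma^2$, $\sigma^2$ and $\sigma^2\sum_{i\in S(Z^{\rm obs})}\Gamma_{ii}$, where $\sigma^2=\mathbb E'y_1^2=1-o(\eta)$. The last sum has mean $\rho$. By Lemma 1(a) and (b),
$${\Pr}'(\mathcal G^c)\le K\exp\{-N/(K(\log M)^{3/5})\}.$$
We always have $|\Delta|\le\|\gamma\|_\infty^2=O(1/\log M)$. Since $M\le N$, the event $\mathcal G^c$ contributes at most $e^{-\sqrt N}$ to (9) for large $N$.

Now fix $(x,\tilde x)$ in $\mathcal G$, and let $R=\Omega/\sqrt\rho$, so that $R^2=O(\log M)$. By Lemma 1(c), uniformly over complex $|\omega|,|\omega'|\le R$,
$$F_\pm(\omega,\omega'):=e^{(\omega^2+\omega'^2)/2}\,\mathbb E_P\,e^{\mathrm i\omega T_y\pm\mathrm i\omega'T_{\tilde y}}=\exp\{\mp\rho\,\omega\omega'+o(\log M)\}.$$
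Since $\overline{\psi(t)}=\psi(-t)$ and $\theta\le1$,
$$|\mathbb E_P\,g_xg_{\tilde x}|\le e^{-\Omega^2}\max_\pm|(\mathcal L\otimes\mathcal L)F_\pm|,\qquad|\bar g_x|\le e^{-\Omega^2/2}|\mathcal LF_+(\cdot,0)|.$$

In Case I, these bounds are at most $e^{-(1-\rho)\Omega^2}M^{o(1)}$ and $e^{-\Omega^2/2}M^{o(1)}$.

In Case II we have $R\ge4\Omega$. For entire $F$, Hermite's remainder formula gives
$$|\mathcal LF|=\Big|\frac1{2\pi\mathrm i}\oint_{|\omega|=R}\frac{F(\omega)}{\omega-\Omega}\prod_{s=1}^k\frac{\Omega-\omega_s}{\omega-\omega_s}\,d\omega\Big|\le2(2\sqrt\rho)^k\max_{|\omega|=R}|F(\omega)|.$$
Apply this in each variable and use $\rho R^2=\Omega^2$. The two bounds are then at most $(4\rho)^kM^{o(1)}$ and $(4\rho)^{k/2}M^{o(1)}$, and $(4\rho)^k\le\rho^{k/2}\le M^{-2}$.

The same estimates hold for $\bar g_{\tilde x}$. So in both cases, on $\mathcal G$,
$$|\Delta|\le M^{-1-\delta+o(1)},\qquad|\bar g_x|\le M^{-1/2}.$$
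It follows from (9) that $\chi^2\le M^{-\delta+o(1)}$. The test therefore rejects in $\mathcal E_1$ with probability at most $\alpha+o(1/\log M)$.

**Step 4: The Neyman–Pearson bound.** Let $\phi(z,x)$ be the rejection probability when $Z^{\rm obs}=z$ and $X=x_{S(z)}$, averaged over draws from $P$ and over the outcomes outside $S(z)$. Let $\mathbb E_0$ refer to independent $Z\sim P$ and standard Gaussian $x$. Put $\xi=\langle x,v(Z)/\|v(Z)\|\rangle$, using any unit vector if $v(Z)=0$. Then $\xi$ is standard normal, and by (5),
$$\mathbb E_0|T_y(Z)-\xi|\le\{\mathbb E_0(y_1-x_1)^2\}^{1/2}+O(N^{-1/2})=o(1/\log M).$$
The rejection probability in $\mathcal E_1$ is $\mathbb E_0[\phi\,(1+g_x(Z)-\bar g_x)]$, and Step 3 gives $\mathbb E_0|\bar g_x|=o(1/\log M)$. Using (8), we conclude that
$$\mathbb E_0[\phi\,(1+\gamma_0(\xi))]\le\alpha+o(1/\log M).\tag{10}$$

The power is $\mathbb E_0\,\phi(Z,x+hv(Z))$. The total variation distance between two unit-covariance Gaussians is at most the distance between their means. So by (5), the power equals $\mathbb E_0[\phi L(\xi)]+O(N^{-1/2})$. Finally,
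$$\phi L\le\lambda\phi\,(1+\gamma_0)+(L-\lambda-\lambda\gamma_0)_+ .$$
Combining this with (7) and (10) proves (6). ∎

For a test of level $\alpha$ under $P$ itself, $\mathbb E_0\phi\le\alpha$. Step 4 with $\gamma_0=0$ then gives the bound $\beta^*+O(N^{-1/2})$ stated in Section 2.2.

## Appendix C. Proof of Theorem 2

Here $k$, $r$ and $b$ are as in Section 3.2. Thus $k\asymp\log M$, both $\Lambda^k$ and $p_-^{-k}$ are at most $M^{1/20}$, and $\log N=M^{o(1)}$. For a function $u$, put $\|u\|^2=\mathbb E\,u(\xi)^2$.

**Lemma 2.** *For large even $k$ there are a $\sqrt k$-Lipschitz function $g:\mathbb R\to[0,1]$ and a polynomial $u\ge g$ of degree at most $k$ such that*
$$\|u\|\le2,\qquad\mathbb E\,u(\xi)\le\alpha-1/k,\qquad\mathbb E\,g(\xi+h)\ge\beta^*-C_0/k,$$
*where $C_0$ depends only on $\alpha$ and $h$.*

*Proof.* Let $V$ have density proportional to $(\sin(t/4)/t)^4$. It is symmetric, has finite variance, and its characteristic function vanishes outside $[-1,1]$. By Fourier inversion, the density and all its derivatives are bounded by one.

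Put $\omega=\sqrt k/(2e)$ and $g(t)=\Pr(t+V/\omega\ge q')$, with $q'$ chosen below. Then $|g^{(n)}|\le\omega^n$. Let $u$ be the Taylor polynomial of $g$ at zero of degree $k-1$, plus $(\omega t)^k/k!$. Taylor's theorem gives $0\le u-g\le2(\omega t)^k/k!$. Since $\mathbb E\,\xi^{2k}\le k^k$, we get $\|u-g\|\le2^{1-k}$.

A second-order expansion shows that
$$\mathbb E\,g(\xi+s)=\mathbb E\,\Phi(s-q'+V/\omega)$$
is within $C_1/k$ of $\Phi(s-q')$, for an absolute constant $C_1$. Taking $q'=q+2(C_1+2)/(k\Phi'(q))$ gives the claims. ∎

**Lemma 3.** *A list drawn from $P$ is covering with probability $1-o(1/k)$.*

*Proof.* Fix $r$ positions. Call a set of at most $k$ units *missed* if it lies in none of the corresponding sets $S(z_j)$. Take a maximal family of missed sets that are pairwise disjoint and nonadjacent in the dependency graph. If it has fewer than $r$ members, let $H$ consist of their units and the neighbors of those units. Then $|H|\le Dkr$, and by maximality every missed set meets $H$.

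By (A1) and (A2), $r$ given disjoint and nonadjacent sets are all missed with probability at most $(1-p_-^k)^{r^2}$. The list therefore fails to be covering with probability at most
$$M^r(N+1)^{kr}\exp(-r^2M^{-1/20}),$$
which is at most $e^{-r}$ for large $N$. ∎

Define polynomials $A_{n,y}$ by $\sum_nA_{n,y}(t)s^n/n!=e^{st}/\mathbb E\,e^{sT_y(Z)}$. The definition of the Wick products gives, for $n\ge1$,
$$\mathbb E\,W_{\mathbf i}(Z)=0,\qquad A_{n,y}(T_y(z))=\sum_{\mathbf i\in[N]^n}y_{\mathbf i}W_{\mathbf i}(z).\tag{11}$$

**Lemma 4.** *Let $\|y\|_\infty\le\log N$, with $N$ large.*

(a) *If $\sum_{i,i'}|\Gamma_{ii'}y_iy_{i'}|\le\Lambda':=\Lambda+N^{-1/4}$, then $\mathbb E\,G_{\mathcal A}(Z)^2\le r$ for all $1\le n\le k$ and all $\mathcal A\subseteq[N]^n$.*

(b) *If $|y^\top\Gamma y-1|\le N^{-1/6}$, then the polynomial of Lemma 2 can be written $u=\sum_{n=0}^ka_nA_{n,y}/\sqrt{n!}$, with $|a_n|\le3$ and $0\le a_0\le\alpha-1/k+2N^{-1/7}$.*

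*Proof.* (a) Let $\mathcal K$ be the cumulant generating function of $v(Z)$. Then $\mathbb E\,W_{\mathbf i}W_{\mathbf i'}$ is the derivative at zero of
$$\exp\{\mathcal K(t+t')-\mathcal K(t)-\mathcal K(t')\},$$
taken in $t$ along $\mathbf i$ and in $t'$ along $\mathbf i'$. Replace the coefficients in the exponent by their absolute values. This shows that $(n!)^{-2}\sum_{\mathbf i,\mathbf i'\in[N]^n}|y_{\mathbf i}y_{\mathbf i'}\mathbb E\,W_{\mathbf i}W_{\mathbf i'}|$ is at most the coefficient of $s^ns'^n$ in
$$\exp\Big\{\Lambda'ss'+\sum_{m=3}^{2n}\frac{\bar\kappa_m(s+s')^m}{m!}\Big\},\qquad\bar\kappa_m=\sum_{\mathbf i\in[N]^m}|y_{\mathbf i}\,\kappa(v_{i_1},\dots,v_{i_m})|.\tag{12}$$

A joint cumulant vanishes unless its indices form a connected set in the dependency graph. Counting spanning trees, there are at most $Nm^{m-2}D^{m-1}$ such tuples. By the moment–cumulant formula, each cumulant is at most $m^mI^{-m/2}$ in absolute value. Hence $\bar\kappa_m\le N(m^2D\log N/\sqrt I)^m$.

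Evaluate (12) at $s=s'=\sqrt{n/\Lambda'}$. Since $k=O(\log N)$, the sum over $m$ is at most $N^{-1/2+o(1)}$. All coefficients are nonnegative, so the coefficient of $s^ns'^n$ is at most $2(e\Lambda'/n)^n$. Therefore
$$\mathbb E\,G_{\mathcal A}^2\le2\,n!\,(e\Lambda'/n)^n\le6\sqrt k\,\Lambda^k\le r.$$

(b) On polynomials of degree at most $k$, define
$$\mathcal D=\exp\Big\{\tfrac12(y^\top\Gamma y-1)\,\partial^2+\sum_{m=3}^k\frac{\kappa_m(T_y)}{m!}\,\partial^m\Big\}.$$
Comparing generating functions shows that $\mathcal DA_{n,y}$ is the Hermite polynomial $\mathrm{He}_n$. So the $a_n$ are the coefficients of $\mathcal Du$ in the orthonormal basis $\mathrm{He}_n/\sqrt{n!}$.

Differentiation has norm $\sqrt k$ on this space. Lemma 1(c) therefore gives $\|\mathcal D-\mathrm{Id}\|\le N^{-1/7}$. With Lemma 2, this yields the upper bounds on $|a_n|$ and $a_0$. Finally, $a_0=\mathbb E\,u(T_y(Z))\ge0$ by (11). ∎

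**Validity.** Fix a covering list and outcomes satisfying $H_0$. There is then a single vector $y\in[-\log N,\log N]^N$ such that every position $j$ would observe $y_{S(z_j)}$. If fewer than $r$ positions would pass Step 2, the left side of (1) is at most $r/M\le\alpha$.

Otherwise, choose $r$ passing positions $j_1,\dots,j_r$, and let $H$ be given by the covering property. Let $y'$ be $y$ with its coordinates in $H$ set to zero. For each $1\le n\le k$, the sets
$$\mathcal A_n(j_s,\{j_1,\dots,j_{s-1}\},H),\qquad s=1,\dots,r,$$
partition $([N]\setminus H)^n$. Write $G_{n,s}$ for the corresponding functions, all of which satisfy (2). Summing (3) over $s$ gives
$$|y'^\top\Gamma y'-1|\le rN^{-1/4}+|H|/I\le N^{-1/6}.$$
By Lemma 4(b) and (11),
$$u(T_{y'})=a_0+\sum_{n=1}^k\sum_{s=1}^ra_nG_{n,s}.$$
Consequently, at every assignment,
$$g(T_{y'})\le a_0+\sum_{n,s}a_nG_{n,s}\mathbf 1\{|G_{n,s}|\le b\}+(1+3krb)\sum_{n,s}\mathbf 1\{|G_{n,s}|>b\}.$$
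Indeed, the right side equals $u(T_{y'})$ if no $|G_{n,s}|$ exceeds $b$, and it is at least one otherwise.

Average over the list and apply (2). Since $|T_y-T_{y'}|\le|H|\log N/\sqrt I$, we obtain
$$\frac1M\sum_lg(T_y(z_l))\le a_0+\frac{21k^2r^3}b+\frac{Dk^{3/2}r\log N}{\sqrt I}\le\alpha-\frac1k+o\Big(\frac1k\Big).$$
The error is uniform over lists and outcomes, and $\phi_l\le g(T_y(z_l))$. So (1) holds for large $N$.

**Power.** Let $j$ be the observed position. Extend $y$ to all units by clipping $hv_i(Z_j)+\varepsilon_i$. The number of checks is $\exp(M^{1/19+o(1)})$.

Given the list, the $y_i$ are independent and $\mathbb E\,y_iy_{i'}=\mathbf 1\{i=i'\}+O(1/N)$. By Lemma 1(b), each check (3) fails with probability at most $\exp(-N^{1/2-o(1)})$. The same is true of the hypothesis of Lemma 4(a), since $\mathbb E|y_iy_{i'}|\le1+O(1/N)$.

Now fix $(n,J,H)$. Condition on $\varepsilon$ and on the assignments in positions $J\cup\{j\}$, and suppose that this hypothesis holds. The function $G=G_{\mathcal A}$ is then fixed, with $\mathbb E\,G=0$ and $\mathbb E\,G^2\le r$. Hence
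$$P(|G|>b)\le r/b^2,\qquad|\mathbb E\,G\mathbf 1\{|G|\le b\}|\le r/b.$$
The at most $r$ conditioned positions contribute at most $r/M\le r/b^2$ and $rb/M\le r/b$ to the two averages in (2). The other assignments are i.i.d. from $P$. By Hoeffding's inequality, (2) fails with probability at most
$$3\exp\{-Mr^2/(2b^4)\}\le3\exp(-M^{1/5}/2).$$

By a union bound and Lemma 3, with probability $1-o(1/k)$ the list is covering, all checks pass, and no coordinate is clipped. Without clipping, the statistic has the law of $h\|v(Z)\|^2+\|v(Z)\|\xi$. By (5) and Lemma 2, the power is at least $\beta^*-(C_0+o(1))/k$. Since $1/k=(20+o(1))\log(\Lambda/p_-)/\log M$, the theorem follows. ∎

## Appendix D. Proof of Theorem 3

Put $t=N^{-1/4}$ and $\delta=\sqrt{N/M}+t$. We may assume that $\delta$ is smaller than any given constant. Let $q'=q+K_1\delta$. For $\|y\|_\infty\le\log N$, define
$$V_y(z)=\sum_{i,i'\in S(z)}\frac{\Gamma_{ii'}y_iy_{i'}}{P(i,i'\in S(Z))},\qquad\mathcal R_y=\{z:T_y(z)>q',\ V_y(z)\le1+2t\}.$$
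Whether $z\in\mathcal R_y$ depends on $y$ only through $y_{S(z)}$. The variable $V_y(Z)$ has mean $\sigma^2=y^\top\Gamma y$. By (A1) and (A2), its variance is $O(\log^4N/N)$. We bound $P(\mathcal R_y)$ in three cases.

* If $\sigma^2>1+3t$, Chebyshev's inequality for $V_y$ gives $P(\mathcal R_y)=O(t)$.
* If $\sigma^2\le\alpha q^2/2$, Chebyshev's inequality for $T_y$ gives $P(\mathcal R_y)\le\alpha/2$.
* Otherwise, Lemma 1(c) and Esseen's smoothing inequality, with cutoff $1/t$, give $P(\mathcal R_y)\le1-\Phi(q')+O(t)$.

Each $\mathcal R_y$ is an intersection of two half-spaces in at most $(D+1)N$ fixed features of $z$. These sets therefore have VC dimension $O(N)$. By the uniform law of large numbers for VC classes and the bounded differences inequality, the following holds with probability at least $1-e^{-N}$: every $\mathcal R_y$ contains at most a fraction $P(\mathcal R_y)+K\sqrt{N/M}$ of the list. For $K_1$ large and $\delta$ small, all these fractions are at most $\alpha$.

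The test rejects when all these fractions are at most $\alpha$ and $Z^{\rm obs}\in\mathcal R_y$, where $y$ is $X$ clipped to $[-\log N,\log N]$. It satisfies (1) by construction. Under the alternative, with probability $1-O(t)$ no coordinate is clipped and, by Lemma 1(a) and (b), $V_y(Z^{\rm obs})\le1+2t$. By (5), the power is $\Phi(h-q')-O(t)=\beta^*-O(\delta)$. ∎

## Appendix E. Proof of Theorem 4

Since $\Psi_2(h\sqrt{p_-})>\alpha$, we can fix $m_0\ge2$ such that
$$\alpha+h\,p_+^{(m_0-1)/2}\le\Psi_2(h\sqrt{p_-})\le\Psi_2(h\sqrt{\rho_2}).\tag{13}$$
By (4), $\Psi_m(s)\le\alpha+s$. So the maximum in the theorem is attained at some $m\le m_0$.

For $J\subseteq[M]$, put $U_J=\bigcap_{l\in J}S(Z_l)$. If $|J|=m$ and $j,l\in J$, then $\sum_{i\in U_J}v_i(Z_j)v_i(Z_l)$ has mean $\rho_m\mathbf 1\{j=l\}$. There are $e^{o(N)}$ such sums with $m\le m_0$. By Lemma 1(a), with probability tending to one,
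$$\sum_{i\in U_J}v_i(Z_j)v_i(Z_l)=\rho_{|J|}\mathbf 1\{j=l\}+o(1)\quad\text{uniformly over }|J|\le m_0,\ j,l\in J.\tag{14}$$

**Upper bound.** Condition on such a list and on $(U,J)$. Let $\nu$ be the conditional law of the observed position, and let $m=|J|$. Conditional validity means that $\sum_j\nu_j\phi_j(x)\le\alpha$ for all $x\in\mathbb R^U$. The conditional power is
$$\sum_j\nu_j\,\mathbb E\,\phi_j\big(\varepsilon_U+hv_U(z_j)\big).$$

Suppose first that $m>m_0$. For each $j\in J$, apply (14) to a subset of $J$ of size $m_0$ that contains $j$. This gives $\|v_U(z_j)\|^2\le p_+^{m_0-1}+o(1)$. By the total variation bound for Gaussian shifts, the conditional power is at most the left side of (13), plus $o(1)$.

Suppose next that $m\le m_0$. We may enlarge $U$ to $U_J$. By (14), the vectors $v_U(z_j)$ are within $o(1)$ of orthogonal vectors of length $\sqrt{\rho_m}$. Put $s=h\sqrt{\rho_m}$ and write $t_j=\nu_j\phi_j$. Up to $o(1)$, the conditional power is at most
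$$\mathbb E\max\Big\{\sum_{j\in J}t_je^{s\xi_j-s^2/2}\ :\ 0\le t_j\le\nu_j,\ \sum_jt_j\le\alpha\Big\}.$$
This expression is concave and symmetric in $\nu$, so it is largest when $\nu$ is uniform. In that case the optimal $t$ fills the largest $\xi_j$ first, and the value is $\Psi_m(s)$.

**Attainment.** Cut the list into consecutive blocks of the maximizing size $m$, and never reject at the fewer than $m$ leftover positions. Within the observed block $J$, take $U=U_J$ and apply the randomized rank test to the statistics $\langle X_U,v_U(z_l)\rangle$, $l\in J$, breaking ties at random. This test is conditionally valid.

Under the alternative, and given a list satisfying (14), these statistics are Gaussian with covariance $\rho_m\mathrm{Id}+o(1)$. Their mean is $h\rho_m+o(1)$ at the observed position and $o(1)$ elsewhere. The power is therefore $\Psi_m(h\sqrt{\rho_m})+o(1)$. ∎
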